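# Density deconvolution from reported means and standard deviations with unknown error density

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ individuals is measured $m\ge3$ times with independent additive errors, where $m$ is fixed, and only the mean and the standard deviation of its measurements are reported. Up to $n$ further individuals may be measured once. The error density is unknown. We assume that it is symmetric and that its characteristic function is positive and of exact order $|t|^{-\alpha}$, $\alpha>1$, with each derivative decaying faster by one power. The target density has a bounded first moment and Sobolev smoothness $\beta\ge1/2$, and its characteristic function may vanish on intervals. For such classes, with sufficiently generous constants, we determine the exact order of the minimax mean integrated squared error. It is
$$n^{-2\beta/\max\{2\beta+2\alpha+m-1,\;4\alpha+m-3\}}$$
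without single measurements, and $n^{-2\beta/\max\{2\beta+2\alpha+1,\;4\alpha+m-3\}}$ with $n$ of them. If the standard deviations are withheld, no estimator converges faster than $(\log n)^{-\beta}$ on the same classes.

**AMS 2000 subject classifications:** Primary 62G07; secondary 62C20.

**Keywords and phrases:** Aggregated data, measurement errors, minimax convergence rates, oscillatory integrals, sample variance.

## 1. Introduction, model and applications

Density estimation from contaminated data is well understood when the error density $f_\varepsilon$ is known. If its Fourier transform decays like $|t|^{-\alpha}$ and the target density $f_X$ has smoothness $\beta$, the optimal rate is $n^{-2\beta/(2\beta+2\alpha+1)}$; see Fan (1991) and Meister (2009).

When $f_\varepsilon$ is unknown, further information is needed. Neumann (1997) and Johannes (2009) use a sample of pure errors. Li and Vuong (1998) and Comte and Kappus (2015) use replicated measurements and the identity of Kotlarski (1967), assuming non-vanishing characteristic functions. Capitao-Miniconi et al. (2024) replace that assumption by a tail condition on the target and obtain logarithmic rates. For symmetric errors, Delaigle et al. (2008) show that replicates yield the known-error rate if the target is smooth enough. These methods for replicates need the individual measurements.

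Often the individual measurements are not published. Linton and Whang (2002) study aggregated data. Meister, Stadtmüller and Wagner (2010), cited below as MSW, show that one sample of single measurements and one sample of averages identify a target with Gaussian tails under very mild conditions on the errors. Their rate is logarithmic. For two samples with different error scales, they prove that this is unavoidable even for ordinary smooth errors. The cause is that $f_X^{ft}$ may be negligible on a long interval, so that nothing learned about the errors at low frequencies can be carried across it. The algebraic rates of Wagner (2009), as described by MSW, exclude this by a lower bound on $|f_X^{ft}|$.

We show that, for the errors specified in Section 2, one additional number per individual removes this obstacle. Fix $m\ge3$ and let $0\le n_0\le n$. We observe
$$
\begin{aligned}
Y_j&=X_j+\varepsilon_j, && j=1,\dots,n_0,\\
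Y_j'&=X_j'+\bar\varepsilon_j,\qquad S_j=\Big(\sum_{k=1}^m(\varepsilon_{j,k}-\bar\varepsilon_j)^2\Big)^{1/2}, && j=1,\dots,n,
\end{aligned}\tag{1.1}
$$
where $\bar\varepsilon_j=m^{-1}\sum_k\varepsilon_{j,k}$. The variables $X_j,X_j'$ have the density $f_X$, the variables $\varepsilon_j,\varepsilon_{j,k}$ have the density $f_\varepsilon$, and all of them are independent. Thus $Y_j'$ and $S_j/\sqrt{m-1}$ are the sample mean and the sample standard deviation of $m$ measurements of $X_j'$. This is the customary way to report laboratory triplicates, for example. Deleting the $S_j$ and taking $n_0=n$ gives the model of MSW for averages.

We find the minimax rate in (1.1) for every $n_0\le n$. The standard deviations have two effects.

First, they improve the rate even when $f_\varepsilon$ is known, although they are independent of the $X_j'$. The averages alone have degree of ill-posedness $m\alpha$. The pairs $(Y_j',S_j)$ reduce it to $\alpha+(m-2)/2$.

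Second, they calibrate the errors at all frequencies, whatever the target. For $n_0=0$, ignorance of $f_\varepsilon$ costs nothing in the rate precisely when $\beta\ge\alpha-1$. For Laplace errors, triplicates and $\beta=2$, the averages with *known* error density give the rate $n^{-4/17}$. Means and standard deviations with *unknown* error density give $n^{-2/5}$.

For $m=2$ the two statistics determine the unordered measurements, so nothing new arises. For $m\ge3$ the data reveal only spherical averages of $m$-fold products of $f_\varepsilon^{ft}$. The main work of this paper is a stable inversion of that nonlinear transform.

Section 2 constructs the estimator, Section 3 states the results and Section 4 proves them. The study is theoretical. The estimator depends on the parameters of the classes, and we do not address its computation. Asymmetric errors and the case $\alpha\le1$ are not covered.

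## 2. Methodology

Write $\langle t\rangle=1+|t|$ and $f^{ft}(t)=\int e^{itx}f(x)\,dx$. For $\beta\ge1/2$, the class $\mathcal F$ consists of the densities with
$$\int\langle t\rangle^{2\beta}|f_X^{ft}(t)|^2dt\le C_X,\qquad \int|x|f_X(x)\,dx\le C_X .$$
For integer $\beta$ and suitable $C_X$ it contains the target class of MSW.

For $\alpha>1$, the class $\mathcal G$ consists of the symmetric densities whose Fourier transform $g=f_\varepsilon^{ft}$ satisfies
$$g(t)\ge c_\varepsilon\langle t\rangle^{-\alpha},\qquad |g^{(j)}(t)|\le C_j\langle t\rangle^{-\alpha-j},\qquad t\in\mathbb R,\ j\ge0,\tag{2.1}$$
with fixed positive constants. We also write $g\in\mathcal G$. The basic example is the symmetric gamma density $f_*$, with $g_*(t)=(1+t^2)^{-\alpha/2}$, which is the Laplace density for $\alpha=2$. The class is infinite-dimensional, and $|t|^\alpha g(t)$ need not converge.

Let $\mathbb H=\{\xi\in\mathbb R^m:\sum_k\xi_k=0\}$, and let $d\theta$ be the uniform distribution on its unit sphere. Put
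$$\kappa=\sqrt{(m-1)/m},\qquad J(|z|)=\int e^{i\theta\cdot z}\,d\theta\quad(z\in\mathbb H).$$
The function $J$ is a normalized Bessel function, and $|J(s)|\le \text{const.}\,s^{-(m-2)/2}$.

Dropping the index $j$, we have $S=|Z|$ with $Z=(\varepsilon_k-\bar\varepsilon)_{k\le m}\in\mathbb H$. Hence
$$E\,e^{itY'}J(rS)=f_X^{ft}(t)H_g(t,r),\qquad H_g(t,r)=\int\prod_{k=1}^m g(t/m+r\theta_k)\,d\theta .\tag{2.2}$$
Ordinary deconvolution of the averages corresponds to $r=0$. We use $r=\kappa|t|$ instead. The sphere in (2.2) then passes through $(t,0,\dots,0)$, where only one factor is small.

Define the frequencies
$$K^*=\max\big\{n_0^{1/(2\beta+2\alpha+1)},\,n^{1/(2\beta+2\alpha+m-1)}\big\},\qquad T=n^{1/(4\alpha+m-3)},\qquad K=\min\{K^*,T\}.\tag{2.3}$$

To estimate $g$ we use two functionals which do not involve the target:
$$Q_g(t,r)=\frac{E\,e^{it\bar\varepsilon}\cos(rS)}{g(t/m)^m},\qquad \Lambda_g(r)=\int_0^rH_g(0,v)v^{m-2}dv .$$
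The first is used only for $|t|\le t_0:=1/(2C_X)$, where $|f_X^{ft}|\ge1/2$. The corresponding statistics are
$$\hat\Phi(t,r)=\frac1n\sum_{j=1}^ne^{itY_j'}\cos(rS_j),\qquad \hat\Lambda(r)=\frac1n\sum_{j=1}^n\int_0^rJ(vS_j)v^{m-2}dv .$$
We measure distances by
$$\|Q\|_{\rm I}^2=\int_0^\infty\!\!\int_{-t_0}^{t_0}\frac{|Q(t,r)|^2}{\langle r\rangle^{2}}\,dt\,dr,\qquad \|\Lambda\|_{\rm II}^2=\int_1^T\frac{|\Lambda(r)|^2}{r^m\log^2(eT/r)}\,dr .$$
Let $\hat g\in\mathcal G$ minimize, up to $n^{-1/2}$, the criterion
$$g\mapsto\|\hat\Phi-\hat\Phi(\cdot,0)\,Q_g\|_{\rm I}+\|\hat\Lambda-\Lambda_g\|_{\rm II}.\tag{2.4}$$
A measurable choice is the first suitable member of an $L_1$-dense sequence of densities in $\mathcal G$. Gassiat et al. (2022) also eliminate an unknown factor in a low-frequency contrast.

If the maximum defining $K^*$ is attained by its second entry, put
$$\hat\Psi_X(t)=\frac{n^{-1}\sum_{j=1}^n e^{itY_j'}J(\kappa|t|S_j)}{H_{\hat g}(t,\kappa|t|)} .$$
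Otherwise put $\hat\Psi_X(t)=n_0^{-1}\sum_{j\le n_0}e^{itY_j}/\hat g(t)$. The density estimator is
$$\hat f_X(x)=\frac1{2\pi}\int_{-K}^Ke^{-itx}\,\hat\Psi_X(t)\,dt .\tag{2.5}$$

## 3. Asymptotic properties

Throughout, $m\ge3$, $\alpha>1$ and $\beta\ge1/2$ are fixed, and $n$ is sufficiently large. No constant depends on $n$ or on $n_0\in\{0,\dots,n\}$.

### 3.1. Convergence rates – upper bounds

**Theorem 3.1.** *In model (1.1), the estimator (2.5) satisfies*
$$\sup_{f_X\in\mathcal F,\,f_\varepsilon\in\mathcal G}E\|\hat f_X-f_X\|_2^2\le\text{const.}\cdot K^{-2\beta}.$$
*If $f_\varepsilon\in\mathcal G$ is known, then replacing $\hat g$ by $g$ and $K$ by $K^*$ gives the bound $\text{const.}\cdot(K^*)^{-2\beta}$.*

The theorem rests on a deterministic stability result. Put $A=2\alpha+(m-3)/2$, so that $T^{-A}=n^{-1/2}$.

**Proposition 3.2.** *For each $a\in(\alpha,A)$ there is a constant $C$ with the following property. If $g_1,g_2\in\mathcal G$, $\Delta\ge1$ and*
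$$\|Q_{g_1}-Q_{g_2}\|_{\rm I}+\|\Lambda_{g_1}-\Lambda_{g_2}\|_{\rm II}\le\Delta T^{-A},\tag{3.1}$$
*then $|g_1(u)/g_2(u)-1|\le C\Delta\,(\langle u\rangle/T)^a$ for all $u\in\mathbb R$.*

### 3.2. Convergence rates – lower bounds

In this subsection $c_\varepsilon$ is sufficiently small, and each of $C_X,C_0,C_1,\dots$ is sufficiently large.

**Theorem 3.3.** *Every estimator $\tilde f$ based on the data (1.1) satisfies*

(a) $\displaystyle\sup_{f_X\in\mathcal F}E\|\tilde f-f_X\|_2^2\ge\text{const.}\cdot(K^*)^{-2\beta}$ *when $f_\varepsilon=f_*$;*

(b) $\displaystyle\sup_{f_X\in\mathcal F,\,f_\varepsilon\in\mathcal G}E\|\tilde f-f_X\|_2^2\ge\text{const.}\cdot K^{-2\beta}$.

So the minimax risk has the exact order $K^{-2\beta}$. For $n_0=0$ it has the order of the known-error risk in (a) if and only if $\beta\ge\alpha-1$. For $n_0=n$, the classical rate $n^{-2\beta/(2\beta+2\alpha+1)}$ is attainable if and only if $\beta\ge\alpha+(m-4)/2$.

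The last result shows that the restriction to $\mathcal G$ does not by itself produce algebraic rates. Its proof adapts the construction in Theorem 3.2 of MSW to averages.

**Theorem 3.4.** *Every estimator $\tilde f$ based only on the $Y_j$ and the $Y_j'$ satisfies*
$$\sup_{f_X\in\mathcal F,\,f_\varepsilon\in\mathcal G}E\|\tilde f-f_X\|_2^2\ge\text{const.}\cdot(\log n)^{-\beta}.$$

## 4. Proofs

We write $\lesssim$ for inequality up to a constant which is uniform over $\mathcal F$ and $\mathcal G$. Put $\omega(v)=\langle v\rangle^{-\alpha}$. This function is integrable, and $g\asymp\omega$ on $\mathcal G$.

By (2.1), each function $x^l(x\partial_x)^jf_\varepsilon$ has an integrable Fourier transform. Hence $f_\varepsilon$ is smooth away from zero, and
$$|(x\partial_x)^jf_\varepsilon(x)|\lesssim\langle x\rangle^{-l}\qquad\text{for all fixed } j,l\ge0.\tag{4.1}$$

We use the following consequence of Sobolev embedding and interpolation (Adams and Fournier (2003), Chapters 4 and 5). On a fixed interval or rectangle, for each $j$ and each $\eta\in(0,1)$, there is a $k$ such that
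$$\|h\|_{C^j}\lesssim\|h\|_{L_2}^{\eta}\,\|h\|_{C^k}^{1-\eta}.\tag{4.2}$$

### 4.1. Spherical averages

Let $\sigma_{t,r}$ be the distribution of $\xi=(t/m+r\theta_k)_{k\le m}$. A unit ball centered at a point of this sphere has mass $\gtrsim\langle r\rangle^{2-m}$.

Divide the sphere into the patches $\Sigma_{ij}$ on which $\xi_i$ is the largest and $\xi_j$ the smallest coordinate. On $\Sigma_{ij}$ the other $m-2$ coordinates, which we call free, determine $\xi$. Also $\xi_i-\xi_j\ge r/\sqrt m$. The coarea formula for $\xi\mapsto(\sum_k\xi_k,|\xi|^2)$ gives, on $\Sigma_{ij}$,
$$\sigma_{t,r}(d\xi)=\frac{\text{const.}\cdot r^{3-m}}{\xi_i-\xi_j}\prod_{k\ne i,j}d\xi_k\lesssim r^{2-m}\prod_{k\ne i,j}d\xi_k .\tag{4.3}$$

**Lemma 4.1.** *Let $g\in\mathcal G$.*

(a) *$H_g(t,\kappa|t|)\asymp\sup_rH_g(t,r)\asymp\langle t\rangle^{2-m-\alpha}$.*

(b) *$H_g(t,r)\lesssim\langle r\rangle^{2-m-2\alpha}$ for $|t|\le1$.*

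(c) *For $1\le W\le r$, the measure $\prod_{k\ge2}\omega(\xi_k)\,\sigma_{0,r}(d\xi)$ has total mass $\gtrsim r^{2-m-\alpha}$. The set $\{\,|\,|\xi_1|-r/\sqrt2\,|>W\}$ has mass $\lesssim W^{1-\alpha}r^{2-m-\alpha}$.*

*Proof.* (a) For the lower bound, integrate over the unit ball around $(t,0,\dots,0)$. For the upper bound we may take $t\ge1$. If $r\le t/(2m)$, all coordinates are at least $t/(2m)$, so $H_g\lesssim t^{-m\alpha}\le t^{2-m-\alpha}$. Otherwise use (4.3), $\xi_i\ge t/m$ and the integrability of $\omega$.

(b) For large $r$ we have $|\xi_i|,|\xi_j|\gtrsim r$ on $\Sigma_{ij}$. Apply (4.3).

(c) For the total mass, use the unit ball around $(r/\sqrt2,-r/\sqrt2,0,\dots,0)$. A patch with $1\notin\{i,j\}$ has mass $\lesssim r^{2-m}r^{-2\alpha}\,r$, which is within the second bound. If $1\in\{i,j\}$, the other non-free coordinate contributes a factor $\lesssim r^{-\alpha}$. On the set in question, some free coordinate must then be $\gtrsim W$ in absolute value. Integrating over it gives the factor $W^{1-\alpha}$. $\square$

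### 4.2. Isolating one replicate

For $y=(y_1,y')\in\mathbb R\times\mathbb R^{m-1}$, let $M$ be the mean of the coordinates, $V=\sum_k(y_k-M)^2$ and $S=\sqrt V$. If $\bar y'$ is the mean of $y_2,\dots,y_m$, then
$$V=\kappa^2(y_1-\bar y')^2+\sum_{k\ge2}(y_k-\bar y')^2 .\tag{4.4}$$
Define
$$P(y)=\text{const.}\cdot\prod_{j=0}^{m-2}\big(V-j(j+1)M^2\big),$$
normalized by $P(1,0,\dots,0)=1$. This is possible because $V=m(m-1)M^2$ at that point. Put $\gamma=(m-1)\alpha$.

The weight $P$ suppresses all stationary configurations of the following oscillatory integral, except the one with $y'=0$. The proof uses the method of non-stationary phase (see Hörmander (1990), Section 7.7).

**Lemma 4.2.** *Fix $r_0>0$ and a sufficiently large integer $N$, and let $p=2(m-1)N$. Let $\varepsilon'=(\varepsilon_2,\dots,\varepsilon_m)$ have independent components with characteristic functions $g_2,\dots,g_m\in\mathcal G$. Then, for $x\in\mathbb R$ and $r\ge r_0$,*
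$$E\big[P^N(x,\varepsilon')\cos\big(rS(x,\varepsilon')\big)\big]=x^p\cos(\kappa rx)\prod_{k=2}^mg_k\Big(\frac{\kappa r}{m-1}\Big)+R(x,r),$$
*where $|R(x,r)|\lesssim\langle x\rangle^{p-1}r^{-\gamma-1}$. The Fourier transform of $R(\cdot,r)$ is supported in $[-\kappa r,\kappa r]$.*

*Proof.* For complex $z$ and $v\ge0$ we have $|\mathrm{Im}\sqrt{z^2+v}|\le|\mathrm{Im}\,z|$. By (4.4), $R(\cdot,r)$ is therefore entire and $O(\langle x\rangle^pe^{\kappa r|\mathrm{Im}\,x|})$. The Paley–Wiener–Schwartz theorem (Hörmander (1990), Theorem 7.3.1) gives the claim about the support.

For the bound, symmetry allows us to take $x\ge0$. Fix an integer $L\ge3\gamma+3$ and let $N\ge6L$. Put $\lambda=rx$ and $y=(\lambda,y')$, and let $F$ be the density of $r\varepsilon'$. By homogeneity the expectation equals
$$r^{-p}\int P^N(y)\cos(S(y))F(y')\,dy'.$$
For $k\ge2$ let $\vartheta_k=y_k\partial_k$. These operators commute with dilations, so (4.1) yields
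$$\int|y|^s\,|\vartheta^\nu F(y')|\,dy'\lesssim(r\langle x\rangle)^s\tag{4.5}$$
for each $s\ge0$ and each multi-index $\nu$. Integration by parts with $\vartheta_k$ creates no boundary term at $y_k=0$.

Let $\chi$ be smooth, equal to one on the unit ball and zero outside the ball of radius two. Put $\ell=\langle\lambda\rangle^{1/3}$. Split the integral as $I_{\rm in}+I_{\rm out}$ by means of $\chi(y'/\ell)$ and $1-\chi(y'/\ell)$.

*The outer part.* Let $b_k=\frac12\vartheta_kV=y_k(y_k-M)$, $b=(b_2,\dots,b_m)$ and $\tau=|b|/(|y||y'|)\lesssim1$. We claim that
$$|P(y)|\lesssim|y|^{2(m-1)}\tau^{1/2}.\tag{4.6}$$
Take $|y|=1$. If $|y'|$ is below a small constant, then $\tau\asymp1$ and (4.6) is trivial. Otherwise $\tau\asymp|b|$, and we may assume that $|b|$ is small. Each $y_k$, $k\ge2$, lies within $|b|^{1/2}$ of $0$ or of $M$. The number $j$ of those close to $0$ is at most $m-2$. It follows that
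$$y_1=(j+1)M+O(|b|^{1/2}),\qquad V=j(j+1)M^2+O(|b|^{1/2}),$$
which proves (4.6).

Let $c_0(v)=\cos\sqrt v$. Choose successive antiderivatives of the form $c_l(s^2)=\mathrm{Re}\,(p_l(s)e^{is})$, where $p_l$ is a polynomial of degree $l$. Then $|c_l(V)|\lesssim\langle y\rangle^l$. Define
$$\mathcal Lh=-\frac12\sum_{k\ge2}\partial_k\Big(\frac{y_kb_k}{|b|^2}\,h\Big),\qquad h_0=P^N\cdot\big(1-\chi(y'/\ell)\big)F .$$
Since $\vartheta_k[c_{l+1}(V)]=2b_kc_l(V)$, integrating by parts $L$ times gives
$$I_{\rm out}=\int c_L(V)\,\mathcal L^Lh_0\,dy'.$$
The zeros of $b$ are harmless. By (4.6) and $N\ge5L+4$, all coefficients of the derivatives of $F$ that have to be differentiated are locally $O(|b|^2)$, together with their gradients. They therefore extend by zero as $C^1$ functions.

From $|\vartheta^\nu b|\lesssim|y||y'|$ we obtain
$$|\mathcal L^Lh_0|\lesssim(|y||y'|)^{-L}\tau^{-2L}\sum_{|\nu|\le L}|\vartheta^\nu h_0| .$$
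For $|\nu|\le L$, (4.6) gives $|\vartheta^\nu P^N|\lesssim|y|^p\tau^{(N-L)/2}$, which absorbs $\tau^{-2L}$. The $\vartheta$-derivatives of the cutoff are bounded. On the support of $h_0$ we have $|y'|\ge1$ and $|y|\le2|y'|^3$. Hence (4.5) yields
$$|I_{\rm out}|\lesssim(r\langle x\rangle)^{p-L/3}.\tag{4.7}$$

*The inner part.* If $\lambda$ is bounded, then $I_{\rm in}$ and $\lambda^p$ are bounded, and both are absorbed by the right side of (4.7). So let $\lambda$ be large and $|y'|\le2\ell$. Then
$$P^N(y)e^{iS(y)}=\lambda^pe^{i\kappa(\lambda-\bar y')}\,\Theta(1/\lambda),\qquad \Theta(s)=P^N(1,sy')\exp\Big(i\,\frac{S(1,sy')-\kappa+\kappa s\bar y'}{s}\Big).$$
By (4.4), $S(1,z)$ is holomorphic near $z=0$, and $S(1,sy')=\kappa-\kappa s\bar y'+O(|sy'|^2)$. Thus $\Theta$ is holomorphic and uniformly bounded on a disc of radius $\asymp\ell^{-2}$. Its Taylor coefficients $q_j(y')$ are polynomials, and $q_0=1$. Cauchy's estimate gives
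$$\Theta(1/\lambda)=\sum_{j<L}q_j(y')\lambda^{-j}+O(\lambda^{-L/3}).$$

In each integral $\int\chi(y'/\ell)\,q_j\,e^{-i\kappa\bar y'}F\,dy'$ we may remove the cutoff at a cost $O(\ell^{-L})$. Indeed, the operator $i(m-1)\kappa^{-1}|y'|^{-2}\sum_ky_k\vartheta_k$ reproduces $e^{-i\kappa\bar y'}$, and each integration by parts with it gains a factor $|y'|^{-1}$. Without the cutoff, (2.1) shows that every monomial contributes
$$\int(y')^\nu e^{-i\kappa\bar y'}F\,dy'=\prod_{k\ge2}(ir)^{\nu_k}g_k^{(\nu_k)}\Big(\frac{\kappa r}{m-1}\Big)=O(r^{-\gamma}).$$
Taking real parts,
$$I_{\rm in}=\lambda^p\cos(\kappa\lambda)\prod_{k\ge2}g_k\Big(\frac{\kappa r}{m-1}\Big)+O\big(\lambda^{p-1}r^{-\gamma}+\lambda^{p-L/3}\big).$$
Add (4.7), divide by $r^p$ and use $\gamma+1\le L/3\le p$. $\square$

### 4.3. The upper bound

*Proof of Proposition 3.2.* Let $f_1,f_2$ be the two error densities. Put $D=g_1-g_2$, which is even, and $\delta=\Delta T^{-a}$. The quantities
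$$\mathcal N_j=\sup_u\,\langle u\rangle^{\alpha-a}|D^{(j)}(u)|$$
are finite, and we must show that $\mathcal N_0\lesssim\delta$.

Fix $a_1\in(a,A)$ and put $\delta_1=\Delta T^{-a_1}$. Choose $N$ so large that Lemma 4.2 applies and $a_1p\ge a(p+\gamma+1)$.

*Step 1: low frequencies and weighted moments.* All derivatives of $Q_g$ are bounded on $[-t_0,t_0]\times[0,\infty)$, uniformly over $\mathcal G$. Apply (4.2) with $\eta=a_1/A$ on the rectangles $[-t_0,t_0]\times[r,r+1]$. By (3.1), the derivatives of $Q_{g_1}-Q_{g_2}$ up to order $p$ are $O(\delta_1\langle r\rangle)$.

Expanding $S^2$, as in the proof of Lukacs' (1942) characterization of the normal law, gives
$$\partial_r^2Q_g(t,0)=(m-1)(\log g)''(t/m).$$
Both $\log g$ and its first derivative vanish at zero. Therefore
$$|D^{(j)}(u)|\lesssim\delta_1\qquad\text{for } j\le p,\ |u|\le u_0:=t_0/m.\tag{4.8}$$
So the derivatives up to order $p$ of the difference of the two functions $g_i(t/m)^mQ_{g_i}(t,r)$ are also $O(\delta_1\langle r\rangle)$. As $P^N$ is a polynomial in $M^2$ and $V$, differentiation at $t=0$ gives
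$$\big|E_{g_1}[P^N\cos(rS)]-E_{g_2}[P^N\cos(rS)]\big|\lesssim\delta_1\langle r\rangle .\tag{4.9}$$

*Step 2: a Volterra inequality.* Let $u=\kappa r\ge u_0$. In (4.9), replace $f_2$ by $f_1$ in one coordinate at a time. The integrand is invariant under permutations. By Lemma 4.2 the difference equals
$$(-1)^{p/2}\,D^{(p)}(u)\sum_{j=0}^{m-1}\big(g_1^jg_2^{m-1-j}\big)\Big(\frac u{m-1}\Big)+\int(f_1-f_2)(x)R(x,r)\,dx ,$$
where $R$ is now a sum of $m$ remainders. The sum over $j$ is $\gtrsim u^{-\gamma}$.

The restriction of $D$ to $[-u,u]$ has an extension $\tilde D$ in the Sobolev space $H^p(\mathbb R)$ with
$$\|\tilde D\|_{H^p}\lesssim B(u):=\|D\|_{L_2(0,u)}+\|D^{(p)}\|_{L_2(0,u)},$$
uniformly in $u\ge u_0$. The difference $D-\tilde D$ is an $H^p$-limit of test functions supported outside $[-u,u]$. The Fourier transform of $R(\cdot,r)$ lies in $H^{-p}$ and is supported in $[-u,u]$, so it annihilates $D-\tilde D$. Consequently
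$$\Big|\int(f_1-f_2)R\,dx\Big|\lesssim\|\tilde D\|_{H^p}\,\|\langle\cdot\rangle^{-p}R(\cdot,r)\|_2\lesssim u^{-\gamma-1}B(u).$$
With (4.9), this shows that $|D^{(p)}(u)|\lesssim\delta_1u^{\gamma+1}+B(u)/u$.

By (2.1) we also have $|D^{(p)}(u)|\lesssim u^{-p}$, and
$$\min\{\delta_1u^{\gamma+1},u^{-p}\}\le\delta_1^{p/(p+\gamma+1)}\le\delta .$$
Together with (4.8), we obtain
$$|D^{(p)}(u)|\lesssim\delta+B(u)/\langle u\rangle\qquad\text{for all }u\ge0.\tag{4.10}$$

*Step 3: $D$ varies slowly.* Fix $U\ge1$. By Taylor's formula, (4.8) and (4.10),
$$|D^{(p)}(u)|^2\le C_U\Big(\delta^2+\int_0^u|D^{(p)}(v)|^2dv\Big),\qquad 0\le u\le U.$$
Gronwall's lemma gives
$$|D^{(j)}(u)|\le C_U\,\delta\qquad\text{for } j\le p,\ |u|\le U,\tag{4.11}$$
with a larger $C_U$. For $u>U$, insert $B(u)\le\langle u\rangle^{a-\alpha+1/2}(\mathcal N_0+\mathcal N_p)$ into (4.10). This yields
$$\mathcal N_p\le C_U\,\delta+CU^{-1/2}(\mathcal N_0+\mathcal N_p),$$
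where $C$ does not depend on $U$.

On an interval of length $\ell$ one has $\sup|D'|\lesssim\ell^{-1}\sup|D|+\ell^{p-1}\sup|D^{(p)}|$. Use this on $[u,u+\ell]$ for $u\ge\ell$, and use (4.11) for $u\le\ell$. We get $\mathcal N_1\le C_\ell(\delta+\mathcal N_p)+C\ell^{-1}\mathcal N_0$. Choosing first $\ell$ and then $U$ large shows that
$$\mathcal N_1\le C_\rho\,\delta+\rho\,\mathcal N_0\qquad\text{for every }\rho>0.\tag{4.12}$$

*Step 4: the size of $D$.* For $2\le r\le T$ put $h(s)=r^{2\alpha-1}(\Lambda_{g_1}-\Lambda_{g_2})(rs)$ on $[1/2,1]$. By (3.1),
$$\|h\|_{L_2}\lesssim\Delta(r/T)^A\log(eT/r).$$
Condition (2.1) implies $|v^j\partial_v^jH_g(0,v)|\lesssim H_g(0,v)$. By Lemma 4.1(b), each derivative of $h$ of positive order is therefore bounded, and $\|h\|_{C^k}\lesssim\Delta$. Now (4.2) with $\eta=a_1/A$ gives $|h'(1)|\lesssim\Delta(r/T)^a$. This means that
$$|H_{g_1}(0,r)-H_{g_2}(0,r)|\lesssim\delta\,r^{a+2-m-2\alpha}.\tag{4.13}$$
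For $r>T$, (4.13) follows directly from Lemma 4.1(b).

By telescoping and permutation invariance, the difference in (4.13) equals
$$\int D(\xi_1)\sum_{j=1}^m\ \prod_{2\le k\le j}g_1(\xi_k)\prod_{k>j}g_2(\xi_k)\ \sigma_{0,r}(d\xi).$$
The sum is positive and of order $\prod_{k\ge2}\omega(\xi_k)$. Divide by its integral and apply Lemma 4.1(c) with $r=\sqrt2\,u$. Comparing $D(\xi_1)$ with $D(u)$, we find for $u\ge W\ge2$ that
$$|D(u)|\le C\langle u\rangle^{a-\alpha}\big(\delta+W\mathcal N_1+W^{1-\alpha}\mathcal N_0\big),$$
where $C$ does not depend on $W$.

Choose $W$ with $CW^{1-\alpha}\le1/4$, and then $\rho$ in (4.12) with $CW\rho\le1/4$. Using (4.11) for $u\le W$, we conclude that $\mathcal N_0\le\text{const.}\cdot\delta+\mathcal N_0/2$. $\square$

*Proof of Theorem 3.1.* The vector $Z$ has the density $\sqrt m\int\prod_kf_\varepsilon(v+z_k)\,dv\lesssim1$ on the $(m-1)$-dimensional space $\mathbb H$. This has two consequences. First, $ES^{2-m}\lesssim1$, and so
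$$EJ(rS)^2\lesssim\langle r\rangle^{2-m}.\tag{4.14}$$
Second, each summand of $\hat\Lambda(r)$ is a constant multiple of the Fourier transform of the ball of radius $r$ in $\mathbb H$, evaluated at a copy of $Z$. Plancherel's identity gives $\operatorname{var}\hat\Lambda(r)\lesssim r^{m-1}/n$.

Let $\Phi=E\hat\Phi$, so that $\Phi(t,r)=\Phi(t,0)Q_g(t,r)$, and put
$$e_n=\|\hat\Phi-\Phi\|_{\rm I}+\|\hat\Phi(\cdot,0)-\Phi(\cdot,0)\|_{\rm I}+\|\hat\Lambda-\Lambda_g\|_{\rm II}.$$
Then $Ee_n^2\lesssim1/n$. For $|t|\le t_0$, the function $|\Phi(t,0)|$ is bounded below, and $Q_g$ and $Q_{\hat g}$ are bounded. Comparing (2.4) at $\hat g$ and at $g$ shows that (3.1) holds for this pair, with $\Delta=\text{const.}\cdot(1+\sqrt n\,e_n)$. Note that $E\Delta^2\lesssim1$.

Choose $a\in(\alpha,A)$ with $a/A\ge2\beta/(2\beta+2\alpha+1)$. Since $K\le n^{1/(2\beta+2\alpha+1)}$, we have $T^{-2a}\le K^{-2\beta}$.

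On the support of $\sigma_{t,\kappa|t|}$ we have $|\xi|=|t|$. The integrands in (2.2) are positive and $g/\hat g$ is bounded. Hence Proposition 3.2 implies
$$\Big|\frac{H_g(t,\kappa|t|)}{H_{\hat g}(t,\kappa|t|)}-1\Big|+\Big|\frac{g(t)}{\hat g(t)}-1\Big|\lesssim\Delta\,(\langle t\rangle/T)^a .$$
Lemma 4.1(a) applies to $\hat g$ deterministically. With (4.14) we obtain
$$E|\hat\Psi_X(t)-f_X^{ft}(t)|^2\lesssim v(t)+|f_X^{ft}(t)|^2(\langle t\rangle/T)^{2a}.$$
Here $v(t)=\langle t\rangle^{2\alpha+m-2}/n$ for the first version of $\hat\Psi_X$, and $v(t)=\langle t\rangle^{2\alpha}/n_0$ for the second. In both cases $K\le K^*$ gives $\int_{-K}^Kv\lesssim K^{-2\beta}$. By Parseval's identity and $K\le T$,
$$E\|\hat f_X-f_X\|_2^2\lesssim K^{-2\beta}+T^{-2a}\max\{1,K^{2a-2\beta}\}\lesssim K^{-2\beta}.$$
If $g$ is known, the terms involving $T$ are absent, and the same calculation applies with $K^*$. $\square$

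### 4.4. The lower bounds

*Proof of Theorem 3.3.* The density $f_*$ satisfies $f_*(x)\asymp\langle x\rangle^{\alpha/2-1}e^{-|x|}$. Its transform is holomorphic for $|\mathrm{Im}\,\zeta|<1$, and $|g_*(\zeta)|\lesssim\omega(\mathrm{Re}\,\zeta)$ for $|\mathrm{Im}\,\zeta|\le7/8$.

Let $f_0$ be the convolution of the standard normal density with the density proportional to $(\sin(x/4)/x)^4$. Then $f_0\asymp\langle x\rangle^{-4}$, and $f_0^{ft}$ is a $C^2$ function supported in $[-1,1]$.

*A bound for the $\chi^2$-distance.* Consider two parameter pairs with $f_X\asymp f_0$ and $f_\varepsilon\asymp f_*$, and with Fourier transforms $(\phi_1,g_1)$ and $(\phi_2,g_2)$. Under either pair, $(Y',Z)$ has the density
$$h(y,z)=\sqrt m\int f_X(y-v)\prod_kf_\varepsilon(v+z_k)\,dv .$$
Let $\bar h$ be its average over the rotations of $z$. The $\chi^2$-distance between the two laws of $(Y',S)$ is $\int(\bar h_1-\bar h_2)^2/\bar h_2$.

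To bound $\bar h$ from below, put $x=|z|/\kappa$. Keep only the rotated points within distance one of $(x-x/m,-x/m,\dots,-x/m)$, and only the values $|v-x/m|\le1$. This gives $\bar h\gtrsim\langle y\rangle^{-4}e^{-1.2|z|/\kappa}$. The radial function $w(z)=\int\exp(3\theta\cdot z/(4\kappa))\,d\theta$ is $\gtrsim e^{0.7|z|/\kappa}$. Hence $1/\bar h\lesssim(1+y^2)^2w(z)^2$.

Under the Fourier transform, multiplication by $1+y^2$ becomes $1-\partial_t^2$. Multiplication by $w$ becomes an average of imaginary shifts of the arguments of $g$, each of size at most $3/4$, because $|\theta_k|\le\kappa$. Both operations commute with rotations of $z$. For $\xi\in\mathbb R^m$ and $t=\sum_k\xi_k$, define
$$\mathcal E(\xi)=\max_{j\le2}\ \sup_{\zeta\in\mathbb C^m:\ \max_k|\zeta_k-\xi_k|\le7/8}\Big|\phi_1^{(j)}(t)\prod_kg_1(\zeta_k)-\phi_2^{(j)}(t)\prod_kg_2(\zeta_k)\Big|,$$
and let $\bar{\mathcal E}(t,r)=\int\mathcal E\,d\sigma_{t,r}$. Plancherel's identity and Cauchy's estimates yield
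$$\chi^2_{(Y',S)}\lesssim\iint\bar{\mathcal E}(t,r)^2r^{m-2}\,dr\,dt .\tag{4.15}$$
By polar coordinates, the inner integral satisfies
$$\int_0^\infty\bar{\mathcal E}(t,r)^2r^{m-2}dr\lesssim\sup_r\bar{\mathcal E}(t,r)\cdot\int_{\sum_k\xi_k=t}\mathcal E .\tag{4.16}$$
A single measurement has density $\gtrsim\langle y\rangle^{-4}$, so
$$\chi^2_Y\lesssim\|(1-\partial_t^2)(\phi_1g_1-\phi_2g_2)\|_2^2 .\tag{4.17}$$
If $n\chi^2_{(Y',S)}+n_0\chi_Y^2$ is bounded, then so is the $\chi^2$-distance between the laws of the full samples.

*Part (a).* Let $k=\lceil K^*\rceil$ and $a_n=k^{-\beta-1/2}/2$. Consider
$$f_{\mathbf e}(x)=f_0(x)\Big(1+a_n\sum_{l=k+1}^{2k}e_l\cos(2lx)\Big),\qquad \mathbf e\in\{0,1\}^k.$$
We have $a_nk\le1/2$, and the summands have essentially disjoint spectra which avoid zero. Thus $f_{\mathbf e}\in\mathcal F$, and $\|f_{\mathbf e}-f_{\mathbf e'}\|_2^2$ is a constant multiple of $a_n^2$ times the Hamming distance.

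Suppose that $\mathbf e$ and $\mathbf e'$ differ only at $l$. Then $\mathcal E$ vanishes unless $|\,|t|-2l\,|\le1$, and $\mathcal E\lesssim a_n\prod_j\omega(\xi_j)$. The hyperplane integral in (4.16) is $\lesssim a_nk^{-\alpha}$, because some coordinate is at least $|t|/m$ in absolute value. Lemma 4.1(a) and (4.15)–(4.17) give
$$n\chi^2_{(Y',S)}+n_0\chi^2_Y\lesssim a_n^2\big(nk^{2-m-2\alpha}+n_0k^{-2\alpha}\big)\lesssim1 .$$
When neighboring hypotheses have bounded $\chi^2$-distance, Assouad's lemma (Tsybakov (2009), Theorem 2.12) bounds the maximal Hamming risk below by $\text{const.}\cdot k$. So the risk is $\gtrsim ka_n^2\asymp(K^*)^{-2\beta}$.

*Part (b).* In view of (a), it suffices to prove the bound $T^{-2\beta}$. We use the idea of MSW that a change of the errors can compensate for a change in the amplitude of an oscillation of the target. Here the change must also be undetectable from the $S_j$.

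Fix an integer $q>A$. Take an even, real, smooth function $\psi$, supported in $[-1,1]$, such that $\psi^{ft}$ vanishes to order $q$ at $0$ and $\psi^{ft}-1$ vanishes to order $q$ at $\pm1$. To obtain it, multiply the transform of an even nonnegative bump by an even Hermite interpolation polynomial.

For a small fixed $\mu>0$ put $G(t)=1+\mu\psi^{ft}(t/T)$ and $a_n=T^{-\beta}$. Define
$$
\begin{aligned}
f_{X,1}(x)&=f_0(x)\big(1+(1+\mu)a_n\cos Tx\big), & g_1&=g_*,\\
f_{X,2}(x)&=f_0(x)\big(1+a_n\cos Tx\big), & g_2&=g_*G.
\end{aligned}
$$
Since $|f_* * T\psi(T\cdot)|\lesssim f_*$, the function $g_2$ is the transform of a density of order $f_*$. Moreover $G\ge1/2$ and $|G^{(j)}(t)|\lesssim\langle t\rangle^{-j}$, uniformly in $T$. Both pairs therefore lie in $\mathcal F\times\mathcal G$, and $\|f_{X,1}-f_{X,2}\|_2^2\asymp T^{-2\beta}$.

By (4.17), $\chi_Y^2\lesssim T^{-2q}\le1/n$. In (4.15), only the regions $|t|\le1$ and $|\,|t|-T\,|\le1$ contribute.

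For $|t|\le1$ we have $|\prod_kG(\zeta_k)-1|\lesssim\min\{1,\langle r\rangle/T\}^q$. By Lemma 4.1(b) and $q>A$, this region contributes at most a constant times
$$\int_0^\infty\min\{1,\langle r\rangle/T\}^{2q}\,\langle r\rangle^{2-m-4\alpha}\,dr\lesssim T^{3-m-4\alpha}=1/n .$$

Now let $|t-T|\le1$; negative $t$ are treated in the same way. Order the coordinates so that $|\xi_{(1)}|\ge|\xi_{(2)}|\ge\cdots$. Then $|\xi_{(1)}|\gtrsim T$ and $|\xi_{(1)}-T|\le m\langle\xi_{(2)}\rangle$. Hence
$$\Big|\prod_kG(\zeta_k)-1-\mu\Big|\lesssim\min\{1,\langle\xi_{(2)}\rangle/T\}^q,$$
and, since $q\ge\alpha$,
$$\mathcal E(\xi)\lesssim a_nT^{-\alpha}\,(T+|\xi_{(2)}|)^{-\alpha}\prod_{k\ge3}\omega(\xi_{(k)}).$$
The hyperplane integral of this bound is $\lesssim a_nT^{1-2\alpha}$.

Its spherical averages are $\lesssim a_nT^{3-m-2\alpha}$. For $r\le T/(4m)$ this holds because all coordinates are $\gtrsim T$. For larger $r$, use (4.3), in which $\xi_{(1)}$ is never free. The factor containing $\xi_{(2)}$ contributes $O(T^{1-\alpha})$ if that coordinate is free, and $O(T^{-\alpha})$ otherwise.

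By (4.16), this region contributes $\lesssim a_n^2T^{4-m-4\alpha}\le1/n$, because $\beta\ge1/2$. The two full samples therefore have bounded $\chi^2$-distance, so the error of any test between them is bounded away from zero (Tsybakov (2009), Theorem 2.2). This gives the lower bound $T^{-2\beta}$. $\square$

*Proof of Theorem 3.4.* Let $h$ be the density proportional to $\exp(-(1+x^2)^{1/4})$. It is a Schwartz function and a normal scale mixture, so $h^{ft}>0$. Thus $f_{\varepsilon,1}=(f_*+h)/2$ lies in $\mathcal G$ and is of order $e^{-|x|^{1/2}}$. Denote its transform by $g_1$.

Take an even real function $\psi$ with $\int|\psi(x)|e^{|x|^{1/2}}dx<\infty$, whose transform equals one for $3/4\le|t|\le5/4$ and vanishes outside $1/2\le|t|\le3/2$. A Gevrey cutoff of order $3/2$ provides such a transform. For fixed $\mu>1$ close to one and large $k$, put
$$G(t)=1+(\mu^m-1)\psi^{ft}(t/k)+(\mu-1)\psi^{ft}(mt/k),\qquad g_2=g_1G .$$
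For $s\ge1$ we have $|f_{\varepsilon,1}*s\psi(s\cdot)|\lesssim f_{\varepsilon,1}$. As in the preceding proof, it follows that $g_2\in\mathcal G$. Both $G(t)$ and $G(t/m)^m$ equal $1$ for $|t|\le k/(2m)$, and both equal $\mu^m$ for $|\,|t|-k\,|\le k/4$.

Pair $g_1$ and $g_2$ with the target densities proportional to
$$e^{-x^2/2}(1+\mu^mk^{-\beta}\cos kx)\qquad\text{and}\qquad e^{-x^2/2}(1+k^{-\beta}\cos kx),$$
respectively. These belong to $\mathcal F$, their squared distance is of order $k^{-2\beta}$, and their normalizing constants differ by $O(e^{-k^2/2})$.

The target transforms consist of Gaussian bumps at $0$ and $\pm k$. By the properties of $G$, the two characteristic functions of $Y$ therefore differ by $O(e^{-ck^2})$ in $H^1(\mathbb R)$, for some $c>0$. The same holds for $Y'$. Since $\|f\|_1\lesssim\|f^{ft}\|_{H^1}$, the total variation distance between the two samples is $O(ne^{-ck^2})$.

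Take $k=C\sqrt{\log n}$ with $C$ large. Then this distance tends to zero, and the two-point argument gives the bound $k^{-2\beta}\asymp(\log n)^{-\beta}$. $\square$

## References

- Adams, R.A. and Fournier, J.J.F. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.
- Capitao-Miniconi, J., Gassiat, É. and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.
- Comte, F. and Kappus, J. (2015). Density deconvolution from repeated measurements without symmetry assumption on the errors. *J. Multivar. Anal.* **140**, 31–46.
- Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* **36**, 665–685.
- Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.
- Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**, 303–323.
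- Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.
- Johannes, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.* **37**, 2301–2323.
- Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* **20**, 69–76.
- Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivar. Anal.* **65**, 139–165.
- Linton, O. and Whang, Y.-J. (2002). Nonparametric estimation with aggregated data. *Econometric Theory* **18**, 420–468.
- Lukacs, E. (1942). A characterization of the normal distribution. *Ann. Math. Statist.* **13**, 91–93.
- Meister, A. (2009). *Deconvolution Problems in Nonparametric Statistics*. Springer.
- Meister, A., Stadtmüller, U. and Wagner, C. (2010). Density deconvolution in a two-level heteroscedastic model with unknown error density. *Electron. J. Statist.* **4**, 36–57.
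- Neumann, M.H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparam. Stat.* **7**, 307–330.
- Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wagner, C. (2009). *Deconvolution problems in density estimation*. Dissertation, University of Ulm.
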